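# The rank needed for kernel learning with convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines are often trained on a low-rank approximation of their Gram matrix. For ridge regression with penalty $\lambda$, Cesa-Bianchi, Mansour and Shamir (2015) showed that rank $d$ entails an optimization error of order at least $(\lambda d)^{-3}$, and asked what happens for other losses. We answer with matching upper and lower bounds over all feature maps built from the inputs, randomized or not. The optimal error is of order $(\lambda d)^{-1}$ for the hinge and pinball losses, $(\lambda d)^{-p}$ for $L^p$ regression with $1<p<2$, $(\lambda d)^{-2}$ for the Huber loss, and $(\lambda d)^{-3}$ for the squared and logistic losses. We also determine the worst-case rate for every Hölder order of smoothness. For logistic regression, randomization is necessary: when $d$ is polynomial in $1/\lambda$, no deterministic map, spectral truncation included, does better than $(\lambda d)^{-2}$.

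## 1 Introduction

The Gram matrix of a kernel method has as many rows and columns as there are observations, which makes it costly to store and to use. A common remedy is to train on a surrogate matrix of small rank $d$. The Nyström method (Williams and Seeger, 2000), incomplete Cholesky factorization (Fine and Scheinberg, 2001), random features (Rahimi and Recht, 2007) and kernel principal components all proceed this way. In each case, the user has to decide how large $d$ should be.

Sufficient conditions are well documented. Regarding the statistical risk, they were obtained for least squares by Bach (2013), Alaoui and Mahoney (2015) and Rudi et al. (2015), and for convex losses by Della Vecchia et al. (2024). Regarding the distance to the exact kernel machine, Cortes et al. (2010) gave stability bounds. Zhang et al. (2013) proposed to recover the exact solution from the dual variables of the surrogate problem, and this recovery was analyzed for adaptive sketches by Lacotte et al. (2019) and Lacotte and Pilanci (2022). The latter also give lower bounds, for oblivious sketches and for a related estimation problem.

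Less is known about limits that apply to every approximation scheme. Cesa-Bianchi et al. (2015) studied two of them: a budget of kernel evaluations (see also Fernández et al., 2019) and a bound on the rank. Under the rank constraint, they proved that the optimization error of ridge regression is at least of order $(\lambda d)^{-3}$, and left the extension to other losses as an open question. To our knowledge, the optimal error has not been determined for support vector machines, logistic regression or robust regression.

This work determines it, up to constants that depend only on the loss. With $\delta=1/(\lambda d)\le1$ and $\lambda$ below a constant, the optimal errors have the following orders.

| Loss | Randomized maps | Deterministic maps |
|---|---|---|
| Hinge, absolute, pinball | $\delta$ | $\delta$ |
| $L^p$, $1<p<2$ | $\delta^p$ | $\delta^p$ |
| Huber | $\delta^2$ | $\delta^2$ |
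| Logistic | $\delta^3$ | $\delta^2$ (for $d\le\lambda^{-a}$, any fixed $a$) |
| Squared | $\delta^3$ | $\delta^3$ |

The optimal randomized map keeps the leading eigendirections and sketches the others, a device familiar from trace estimation (Meyer et al., 2021). What has to be shown is that the noise of the sketch still cancels after passing through a nonlinear loss whose curvature may vanish. The lower bounds build on the orthogonal blocks of Cesa-Bianchi et al. (2015) and on the counting of sign patterns, which was used against low-dimensional embeddings by Ben-David et al. (2002) and for $L^1$ widths by Malykhin (2024).

Section 2 sets the problem and analyzes spectral truncation. Section 3 presents the randomized map, and Section 4 the matching lower bounds. Section 5 separates randomized from deterministic maps. Proofs are given in Appendix A.

## 2 Background

Let $P$ be a finitely supported distribution on $\mathcal X\times\mathcal Y$, that is, a weighted training set. We write $P[\cdot]$ for the average over $(X,Y)\sim P$, $\|g\|_P^2=P[g^2]$, and $\mathbb E$ for the expectation over any other randomness. Let $k$ be a kernel with $k(x,x)\le1$ and $K_x=k(x,\cdot)$. We denote by $\mathbb H$ the span of the $K_x$ over the support of $P_X$, with its reproducing norm $\|\cdot\|$. For a loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$, convex in its first argument, consider
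$$
R(h)=L(h)+\frac\lambda2\|h\|^2,\qquad L(h)=P[\ell(h(X),Y)].
$$
Let $h_0$ be the minimizer of $R$. The optimization error of $h$ is $\mathcal E(h)=R(h)-R(h_0)$, and strong convexity gives
$$
\mathcal E(h)\ge\frac\lambda2\|h-h_0\|^2. \tag{1}
$$

A rank-$d$ approximation replaces $k(x,x')$ by $\langle\phi(x),\phi(x')\rangle$ for some $\phi:\mathcal X\to\mathbb R^d$. Let $\tilde w$ minimize $P[\ell(\langle w,\phi(X)\rangle,Y)]+\frac\lambda2|w|^2$, and let $\tilde u(x)=\langle\tilde w,\phi(x)\rangle$. By optimality, there are dual variables $\tilde g$ such that
$$
\tilde g(x,y)\in\partial\ell(\tilde u(x),y),\qquad \lambda\tilde w=-P[\tilde g\,\phi(X)]. \tag{2}
$$
They are unique when $\ell$ is differentiable. Otherwise we take the solution of (2) with the smallest $\|\tilde g\|_P$. The resulting kernel machine is
$$
h_\phi=-\frac1\lambda P[\tilde g\,K_X].
$$
For the squared loss and $n$ equally weighted points, its coefficients form the usual ridge vector $(\tilde K+n\lambda I)^{-1}y$, where $\tilde K$ is the surrogate Gram matrix.

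The map $\phi$ may depend in any way on $k$, $P_X$, $\ell$ and $\lambda$, but not on the labels. This restriction cannot be dropped: for a differentiable loss, the single feature $h_0/\|h_0\|$ gives zero error. The quantities of interest are
$$
\mathrm{Ran}_\ell(\lambda,d)=\sup_{k,P_X}\ \inf_{\text{law of }\phi}\ \sup_{P_{Y|X}}\mathbb E\,\mathcal E(h_\phi),
\qquad
\mathrm{Det}_\ell(\lambda,d)=\sup_{k,P_X}\ \inf_{\phi}\ \sup_{P_{Y|X}}\mathcal E(h_\phi),
$$
and $\mathrm{Ran}_\ell\le\mathrm{Det}_\ell$. Throughout,
$$
0<\lambda\le1,\qquad \delta=\frac1{\lambda d}\le1,
$$
and $c,C,\lambda_0$ denote positive constants that depend only on the loss, unless stated otherwise.

### 2.1 Assumptions

The upper bounds use two assumptions, which involve a constant $\beta\ge1$ and an order of smoothness $p\in[1,3]$. Derivatives are taken in the first argument of $\ell$.

**Assumption 1.** Either all subgradients of $\ell$ are bounded by $\beta$ in absolute value, or $\ell\ge0$ and $\ell(0,y)\le\beta$ for all $y$.

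**Assumption 2.** The following holds for all $y\in\mathcal Y$ and $u,u'\in\mathbb R$.

- If $p\le2$, then $|s-s'|\le\beta|u-u'|^{p-1}$ for all $s\in\partial\ell(u,y)$ and $s'\in\partial\ell(u',y)$, with $0^0=1$.
- If $p>2$, then $\ell$ is twice differentiable, $\ell''\le\beta$, and $|\ell''(u,y)-\ell''(u',y)|\le\beta|u-u'|^{p-2}$.

The general lower bound uses a third assumption, which says that the labels can move a prediction away from zero in both directions.

**Assumption 3.** There are labels $y_+,y_-$ with $\partial\ell(0,y_+)\subset(0,\infty)$ and $\partial\ell(0,y_-)\subset(-\infty,0)$.

### 2.2 Spectral truncation

Let $\Sigma=P[K_X\otimes K_X]$, and let $\Pi_r$ be the projector on its $r$ leading eigenvectors, or the identity if $r\ge\dim\mathbb H$. The map $\phi(x)=\Pi_dK_x$ gives the best rank-$d$ approximation of the weighted Gram matrix in spectral and Frobenius norms. Its error follows from a duality gap computation, in the spirit of Zhang et al. (2013) and Lacotte et al. (2019).

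**Proposition 2.1 (Spectral truncation).** *Under Assumptions 1 and 2, spectral truncation satisfies $\mathcal E(h_\phi)\le C\delta^{\min(p,2)}$. For $\ell(u,y)=(u-y)^2/2$ and $\mathcal Y=[-1,1]$, it satisfies $\mathcal E(h_\phi)\le\delta^3/2$.*

The squared loss gains a factor $\delta$ because the Hessian of $L$ is then $\Sigma$, which does not mix the discarded directions with the retained ones.

## 3 A randomized feature map

For other smooth losses, the two groups of directions do mix. We therefore spend half of the rank on a random sketch of the discarded part, which makes the surrogate kernel unbiased.

> **Algorithm 1: Truncation with a sketched tail**
>
> 1. Set $r=\lfloor d/2\rfloor$, $m=d-r$ and $Q=\mathrm{id}-\Pi_r$.
> 2. Draw $\Gamma:Q\mathbb H\to\mathbb R^m$ with independent $\mathcal N(0,1/m)$ entries in an orthonormal basis.
> 3. Return $\phi(x)=(\Pi_rK_x,\ \Gamma QK_x)$.

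This map depends neither on the loss nor on $\lambda$. Define
$$
\rho_p(\lambda,d)=\delta^3+\min\Big\{\delta^p,\ \frac{\delta^{2p-2}}{\lambda}\Big\}.
$$
One always has $\rho_p\le2\delta^p$. Moreover, $\rho_p\ge\delta^p$ if $p\le2$, if $p=3$, or if $\lambda\le\delta^{p-2}$.

**Theorem 3.1 (Error of the randomized map).** *Under Assumptions 1 and 2 with $2<p\le3$, Algorithm 1 satisfies, for every $k$ and $P$,*
$$
\mathbb E\,\mathcal E(h_\phi)\le C\rho_p(\lambda,d).
$$

**Remark.** The sketch still perturbs the predictions by an amount of order $\delta$, as truncation does. However, the perturbation is now nearly symmetric, so its first-order effect on the leading directions averages out.

## 4 Optimality

The lower bounds of this section hold for arbitrary randomized maps, and use the linear kernel on a Euclidean unit ball. The first one covers both ends of the smoothness scale.

**Theorem 4.1 (General losses).** *Under Assumption 3, the following holds for $\lambda\le\lambda_0$.*

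1. *If some $\ell(\cdot,y)$ is not affine, then $\mathrm{Ran}_\ell(\lambda,d)\ge c\delta^3$.*
2. *If some $\ell(\cdot,y)$ is not differentiable, then $\mathrm{Ran}_\ell(\lambda,d)\ge c\delta$.*

Smoothness beyond order three is thus of no help. The proof locates the error in the directions with small eigenvalues. For intermediate smoothness, a larger error appears along a single leading direction.

**Theorem 4.2 (Intermediate smoothness).** *Let $\ell$ be one of the following losses.*

1. *$\ell(u,y)=|u-y|^p/p$, with $1<p<2$ and $\mathcal Y=[-1,1]$.*
2. *The Huber loss, $\ell'(u,y)=\max\{-1,\min\{1,u-y\}\}$, with $p=2$ and $\mathcal Y=[-1,1]$.*
3. *$\ell(u,(\xi,i,s))=\xi u/2+s^p\log\cosh(u/s+i)$, with $2<p\le3$ and $\mathcal Y=\{\pm1\}\times\{-1,0,1\}\times(0,1]$.*

*Then $\mathrm{Ran}_\ell(\lambda,d)\ge c\min\{\delta^p,\delta^{2p-2}/\lambda\}$.*

These losses satisfy Assumptions 1 to 3 with the stated $p$. For the third one, note that $|\ell'|\le3/2$, that $\ell''\le1$, and that the increments of $\ell''$ are at most $s^{p-2}\min\{1,|u-u'|/s\}\le|u-u'|^{p-2}$. Taking the hinge loss for $p=1$ and combining the four results above gives the rate of each smoothness class.

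**Corollary 4.3 (Rate by smoothness).** *Let $p\in[1,3]$. Every loss satisfying Assumptions 1 and 2 has $\mathrm{Ran}_\ell\le C\rho_p$, and some such loss has $\mathrm{Ran}_\ell\ge c\rho_p$ for all $\lambda\le\lambda_0$ and $d\ge1/\lambda$.*

The following examples give the rank that is necessary and sufficient for a small expected error $\epsilon$, when $\lambda\le\lambda_0$. Regression labels lie in $[-1,1]$.

**Example 1 (Support vector machines and quantile regression).** The hinge, absolute and pinball losses satisfy Assumptions 1 to 3 with $p=1$ and are not differentiable. The rank is of order $1/(\lambda\epsilon)$.

**Example 2 (Robust regression).** The rank is of order $1/(\lambda\epsilon^{1/p})$ for $L^p$ regression with $1<p<2$, and $1/(\lambda\epsilon^{1/2})$ for the Huber loss. The exponent $1/p$ does not tend to that of least squares as $p\to2$.

**Example 3 (Logistic and ridge regression).** The losses $\log(1+e^{-yu})$ and $(u-y)^2/2$ satisfy Assumptions 1 to 3 with $p=3$. The rank is of order $1/(\lambda\epsilon^{1/3})$.

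## 5 Necessity of randomization

Spectral truncation is optimal for all the losses in these examples but the logistic one. In that case, no other deterministic map improves on it.

**Theorem 5.1 (Deterministic maps for logistic regression).** *Let $\ell(u,y)=\log(1+e^{-yu})$ and $\mathcal Y=\{\pm1\}$. For every $a\ge1$, there are $c,\lambda_0>0$ depending only on $a$ such that*
$$
\mathrm{Det}_\ell(\lambda,d)\ge c\delta^2\qquad\text{whenever }\lambda\le\lambda_0\text{ and }\lambda^{-1}\le d\le\lambda^{-a}.
$$

**Remark.** Suppose that one asks for an optimization error of order $\lambda$, which is the size of the penalty on a predictor of unit norm. The optimal rank for logistic regression is then of order $\lambda^{-4/3}$ with randomization and $\lambda^{-3/2}$ without. For support vector machines, it is $\lambda^{-2}$ in both cases.

## 6 Conclusion and discussion

The price of a rank constraint is governed by $\lambda d$ and by the smoothness of the loss, up to order three. Spectral truncation attains the worst-case rate of each class up to order two. Beyond that order, the optimal rate is attained by sketching the tail of the spectrum, and logistic regression shows that randomness is needed.

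Some questions remain. First, Corollary 4.3 is sharp over each class but does not classify every individual loss: for the squared hinge loss, our results only place the error between $\delta^3$ and $\delta^2$. Second, for nondifferentiable losses, the upper bound holds for every solution of (2), while the lower bound is proved for the solution of smallest norm. Finally, we have measured the rank and not the time needed to build the map. It would be useful to know whether an approximate eigenspace suffices in Algorithm 1.

## A Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Proposition 2.1

Since $\operatorname{tr}\Sigma\le1$, the projector $Q=\mathrm{id}-\Pi_r$ satisfies $\|\Sigma Q\|\le1/(r+1)$. Hence, for $f\in\mathbb H$ and any function $g$ of $(x,y)$,
$$
\|Qf\|_P^2\le\frac{\|Qf\|^2}{r+1},\qquad \|Q\,P[gK_X]\|^2\le\frac{\|g\|_P^2}{r+1}. \tag{A.1}
$$
The second inequality is the adjoint of the first.

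**Lemma A.1.** *Under Assumptions 1 and 2, $\|\tilde g\|_P\le C$ for every $\phi$. If $\ell$ is differentiable, the same bound holds for $g_0(x,y)=\ell'(h_0(x),y)$.*

*Proof.* This is clear when the subgradients are bounded. In the other case, Assumption 2 gives $|s-s'|\le\beta+\beta|u-u'|$ for subgradients at $u$ and $u'$. Thus, for $s\in\partial\ell(u,y)$ and $t\ge0$,
$$
0\le\ell(u-t\operatorname{sign}s,y)\le\ell(u,y)-(|s|-\beta)t+\beta t^2/2 .
$$
Optimizing over $t$ yields $(|s|-\beta)_+^2\le2\beta\ell(u,y)$. Comparison with the zero predictor shows that the average losses of $\tilde u$ and $h_0$ are at most $\beta$. ∎

*Proof of Proposition 2.1.* Assumption 2 with $p>2$ implies Assumption 2 with $p=2$, so let $p\le2$. Write $h=h_\phi$, $\Pi=\Pi_d$ and $Q=\mathrm{id}-\Pi$. By (2), $\tilde u=\Pi h$. Convexity gives, for all $f\in\mathbb H$,
$$
R(f)\ge L(\Pi h)+P[\tilde g\,(f-\Pi h)(X)]+\frac\lambda2\|f\|^2 ,
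$$
and the right-hand side is minimal at $f=h$. Therefore
$$
\mathcal E(h)\le L(h)-L(\Pi h)-P[\tilde g\,(Qh)(X)]\le\beta P\big[|(Qh)(X)|^p\big]\le\beta\|Qh\|_P^p .
$$
By (A.1) and Lemma A.1, $\|Qh\|_P\le\delta\|\tilde g\|_P\le C\delta$.

For the squared loss, $\|\tilde g\|_P^2=2L(\Pi h)\le1$ and $\nabla R(h)=\nabla L(h)-\nabla L(\Pi h)=\Sigma Qh$. Hence, by strong convexity and (A.1),
$$
\mathcal E(h)\le\frac{\|\Sigma Qh\|^2}{2\lambda}\le\frac{\|Qh\|^2}{2\lambda d^2}\le\frac{\delta^3}2 .\qquad∎
$$

### A.2 Proof of Theorem 3.1

The first lemma extracts from the derivative of the loss an odd function of the noise, without any lower bound on the curvature.

**Lemma A.2.** *Let $\alpha\in(0,1]$. Let $f$ be differentiable with $f(0)=0$, $0\le f'\le\beta$ and $|f'(t)-f'(t')|\le\beta|t-t'|^\alpha$. Set $D=f'(0)$ and*
$$
F(v)=\int_0^vf(t)\,\mathrm dt,\qquad \theta(e)=e\,(D-\beta|e|^\alpha)_+ .
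$$
*Then $\theta$ is odd and $\beta$-Lipschitz, and for all real $e,v,t$,*
$$
F(v)\le3\big(f(e+v)-\theta(e)\big)v+C|e|^{1+\alpha}\min\{|e|,|v|\}, \tag{A.2}
$$
$$
F(v+t)\le2F(v)+\beta t^2 . \tag{A.3}
$$

*Proof.* The function $\theta$ is continuous, and where it is nonzero its derivative lies in $[-\alpha D,D]$. Put $s=|e|$. We have $|f(t)-Dt|\le\beta|t|^{1+\alpha}/(1+\alpha)$ and $|\theta(e)-De|\le\beta s^{1+\alpha}$.

If $|v|\le3s$, these bounds give
$$
(f(e+v)-\theta(e))v\ge Dv^2-Cs^{1+\alpha}|v|,\qquad F(v)\le Dv^2/2+Cs^{1+\alpha}|v|,
$$
which imply (A.2).

Now let $v>3s$. Since $f$ is nondecreasing and $2^\alpha\le1+\alpha$,
$$
f(e+v)\ge f(v-s)\ge f(2s)\ge2s(D-\beta s^\alpha)_+\ge2\theta(e).
$$
Thus $(f(e+v)-\theta(e))v\ge vf(v-s)/2$. Moreover, $f(v)-2f(v-s)+f(v-2s)\le\beta s^{1+\alpha}$ and $f(v-2s)\ge0$, so
$$
F(v)\le(v-s)f(v-s)+sf(v)\le\tfrac43vf(v-s)+\beta s^{2+\alpha}.
$$
This proves (A.2). The case $v<-3s$ follows by considering $-f(-\cdot)$.

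Finally, $F$ is nonnegative and $\beta$-smooth, so $f(v)^2\le2\beta F(v)$. Hence $F(v+t)\le F(v)+f(v)t+\beta t^2/2\le2F(v)+\beta t^2$. ∎

We apply the lemma at each $(x,y)$, with $\alpha=p-2$ and $f(t)=\ell'(h_0(x)+t,y)-g_0(x,y)$. The functions $f,F,\theta$ then depend on $(x,y)$ but not on $\Gamma$. With the notation of Algorithm 1, let $\Pi=\Pi_r$, $\Phi=(\Pi,\Gamma Q)$, $z=Qh_0$ and
$$
e(x)=\langle\Gamma z,\Gamma QK_x\rangle-z(x),\qquad W=\Gamma Q\Sigma Q\Gamma^\top,\qquad \zeta=P[\theta(e(X))\,\Phi K_X].
$$
Note that $r+1\ge m\ge d/2$. As in (A.1), for $w\in\mathbb R^m$,
$$
\|\langle w,\Gamma QK_X\rangle\|_P^2\le\|W\|\,|w|^2,\qquad |P[g\,\Gamma QK_X]|^2\le\|W\|\,\|g\|_P^2. \tag{A.4}
$$

We use three standard facts about Gaussian variables.

- If $G$ has $m$ rows and independent standard normal entries, then $\mathbb E\|GT\|\le\|T\|_{\mathrm F}+\sqrt m\,\|T\|$ (Halko et al., 2011, Proposition 10.1).
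- If $\gamma$ is a standard Gaussian vector and $\Psi$ is $1$-Lipschitz, then $\mathbb P(\Psi(\gamma)>\mathbb E\Psi(\gamma)+t)\le e^{-t^2/2}$.
- If $\Psi$ is Lipschitz, then $\operatorname{Var}\Psi(\gamma)\le\mathbb E|\nabla\Psi(\gamma)|^2$ (Poincaré's inequality).

The last two can be found in Boucheron et al. (2013).

**Lemma A.3.** *For $1\le q\le8$ and every $x$, one has $\mathbb E|e(x)|^q\le C\delta^q$ and $\mathbb E\|W\|^q\le Cm^{-q}$. Moreover, $\mathbb E|\zeta|^2\le C\lambda\delta^3$.*

*Proof.* Since $\lambda h_0=-P[g_0K_X]$, Lemma A.1 and (A.1) give
$$
\|z\|^2\le\frac C{\lambda^2m}\le Cm\delta^2,\qquad\|z\|_P^2\le C\delta^2 .
$$
The variable $e(x)$ is an average of $m$ independent centered products of two Gaussian variables, each product having $L^8$ norm at most $C\|z\|$. The Marcinkiewicz–Zygmund inequality bounds its $L^8$ norm by $C\|z\|/\sqrt m\le C\delta$.

Next, $\|W\|=\|GT\|^2/m$ with $T=(Q\Sigma Q)^{1/2}$, where $\|T\|_{\mathrm F}\le1$ and $\|T\|\le m^{-1/2}$. The variable $\|GT\|$ has mean at most $2$ and is $1$-Lipschitz in $G$, which gives the moments of $\|W\|$.

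It remains to show that $\mathbb E|\zeta|^2\le C\delta^2/m$, since $\delta^2/m\le2\lambda\delta^3$. By (A.4), the second component of $\zeta$ has squared norm at most $\beta^2\|W\|\,\|e\|_P^2$, whose expectation is at most $C\delta^2/m$.

For the first component, we may assume $z\ne0$, as otherwise $e=0$. Let $Q'$ be the projector on $Q\mathbb H\cap z^\perp$. Since $\Gamma Q'$ is independent of $\Gamma z$, we can write
$$
e(x)=\kappa z(x)+s\langle\gamma,Q'K_x\rangle,\qquad \kappa=\frac{|\Gamma z|^2}{\|z\|^2}-1,\qquad s=\frac{|\Gamma z|}{\sqrt m},
$$
where $\gamma$ is standard Gaussian in $Q'\mathbb H$ and independent of $\Gamma z$. Here $\mathbb E\kappa^2=2/m$ and $\mathbb Es^2\le C\delta^2$. Define
$$
\Psi(\gamma)=P\big[\theta(s\langle\gamma,Q'K_X\rangle)\,\Pi K_X\big].
$$
The first component of $\zeta$ is within $\beta|\kappa|\,\|z\|_P$ of $\Psi(\gamma)$, and this distance has second moment at most $C\delta^2/m$.

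The map $\Psi$ is odd, so it is centered given $s$. Let $(b_i)$ be an orthonormal basis of $\Pi\mathbb H$. The gradient of $\langle\Psi,b_i\rangle$ is almost everywhere $sQ'P[\theta'(\cdot)\,b_i(X)K_X]$, and by (A.1) its squared norm is at most $s^2\beta^2\|b_i\|_P^2/m$. Since $\sum_i\|b_i\|_P^2\le\operatorname{tr}\Sigma\le1$, Poincaré's inequality gives
$$
\mathbb E\|\Psi(\gamma)\|^2\le\beta^2\,\mathbb Es^2/m\le C\delta^2/m.\qquad∎
$$

*Proof of Theorem 3.1.* Let $\Delta=h_\phi-h_0$ and $v(x)=\langle\Phi\Delta,\Phi K_x\rangle$. By (2), $\tilde w=\Phi h_\phi$, so $\tilde u=h_0+e+v$ and $\tilde g-g_0=f(e+v)$. The two optimality conditions yield
$$
\lambda\Delta=-P[f(e+v)K_X],\qquad\text{hence}\qquad P[f(e+v)\,v]=-\lambda|\Phi\Delta|^2. \tag{A.5}
$$

We first bound the tail of $\Delta$. Since $f(t)^2\le\beta tf(t)$, (A.5) gives $\|f(e+v)\|_P^2\le\beta P[f(e+v)\,e]$, so $\|f(e+v)\|_P\le\beta\|e\|_P$. Let
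$$
t(x)=\Delta(x)-v(x)=(Q\Delta)(x)-\langle\Gamma Q\Delta,\Gamma QK_x\rangle .
$$
By (A.1), (A.4) and (A.5),
$$
\|Q\Delta\|^2\le\frac{\beta^2\|e\|_P^2}{\lambda^2m},\qquad \|t\|_P\le\frac\beta\lambda\Big(\frac1m+\|W\|\Big)\|e\|_P .
$$
Lemma A.3 then gives
$$
\lambda\,\mathbb E\|Q\Delta\|^2\le C\delta^3,\qquad\mathbb E\|t\|_P^2\le C\delta^4. \tag{A.6}
$$

Next, average (A.2) under $P$, and use (A.5) together with $P[\theta(e)v]=\langle\zeta,\Phi\Delta\rangle$. With $J=P[|e|^{p-1}\min\{|e|,|v|\}]$, this gives
$$
P[F(v)]+3\lambda|\Phi\Delta|^2\le3|\zeta|\,|\Phi\Delta|+CJ\le\lambda|\Phi\Delta|^2+\frac{9|\zeta|^2}{4\lambda}+CJ .
$$
We bound $J$ in two ways. First, $\mathbb EJ\le\mathbb EP[|e|^p]\le C\delta^p$. Second, $\|v\|_P\le(1+\|W\|^{1/2})|\Phi\Delta|$, so the Cauchy–Schwarz and Young inequalities give
$$
CJ\le\lambda|\Phi\Delta|^2+\frac{C'}\lambda(1+\|W\|)\,P[|e|^{2p-2}],
$$
and the last term has expectation at most $C\delta^{2p-2}/\lambda$. Using the better of the two bounds and Lemma A.3, we obtain
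$$
\mathbb E\big[P[F(v)]+\lambda|\Phi\Delta|^2\big]\le C\rho_p(\lambda,d). \tag{A.7}
$$

Finally, the optimality of $h_0$, (A.3) and $\|\Pi\Delta\|\le|\Phi\Delta|$ give
$$
\mathcal E(h_\phi)=P[F(v+t)]+\frac\lambda2\|\Delta\|^2\le2P[F(v)]+\beta\|t\|_P^2+\frac\lambda2\big(|\Phi\Delta|^2+\|Q\Delta\|^2\big).
$$
The theorem follows from (A.6) and (A.7). ∎

### A.3 A counting lemma

Given $a_1,\dots,a_N\in\mathbb R^d$, call *half-space* a set $\{j:\langle w,a_j\rangle>t\}$. As there are finitely many points, closed inequalities define the same sets. Let $\mathcal A$ be the family of Boolean combinations of three half-spaces.

**Lemma A.4.** *For every $\eta>0$, there is an integer $M_\eta$ such that, if $N\ge M_\eta d$ and $\xi_1,\dots,\xi_N$ are independent uniform signs, then*
$$
\mathbb E\max_{A\in\mathcal A}\Big|\sum_{j\in A}\xi_j\Big|\le\eta N .
$$
*In particular, for any $A\in\mathcal A$ depending on $\xi$, the expected size of the symmetric difference between $A$ and $\{j:\xi_j=1\}$ is at least $(1/2-\eta)N$.*

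*Proof.* Half-spaces have VC dimension at most $d+1$, so there are at most $(eN/(d+1))^{d+1}$ of them (Sauer, 1972). Thus $|\mathcal A|\le2^8(eN/(d+1))^{3(d+1)}$. The sub-Gaussian maximal inequality bounds the expectation by $\sqrt{2N\log(2|\mathcal A|)}$, which is at most $\eta N$ when $N/d$ is large enough. The size of the symmetric difference is $|\{j:\xi_j=1\}|-\sum_{j\in A}\xi_j$. ∎

In the remaining proofs, the kernel is linear, functions are identified with vectors, and the vectors $\mathbf e$ with various indices are orthonormal. To bound $\mathrm{Ran}_\ell$ from below, it suffices to fix $P_X$, draw the label laws at random, and bound the average error of every fixed $\phi$.

### A.4 Proof of Theorem 4.1

Let $y^\star$ be a label at which the loss is not affine in case 1, and not differentiable in case 2. There is $U\ge1$ with the following property. For every $\tau\in(0,1]$, there are $u_\pm\in[-U,U]$ and $s_\pm\in\partial\ell(u_\pm,y^\star)\cap[-U,U]$ such that $0\le u_+-u_-\le\tau$ and
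$$
s_+-s_-\ge c\tau\ \text{ in case 1},\qquad s_+-s_-\ge c\ \text{ in case 2}. \tag{A.8}
$$
In case 1, take a fixed interval over which the slope increases, cut it into $O(1/\tau)$ pieces of length at most $\tau$, and keep the piece with the largest increase. In case 2, take $u_+=u_-$ at a kink.

By Assumption 3, there is $c_0\in(0,1]$ such that, on $[-c_0,c_0]$, the subgradients of $\ell(\cdot,y_+)$ are at least $c_0$ and those of $\ell(\cdot,y_-)$ are at most $-c_0$. At any prediction in this interval, a mixture of $y_+$ and $y_-$ can therefore produce any mean subgradient in $[-c_0,c_0]$.

*The instance.* Let $q\le1/6$ be a small constant, $N=M_{1/4}d$, $\tau=q/(\lambda N)\le q$ and $\theta=c_0/(2U)$. The inputs are, for $1\le j\le N$:

- $x_j=(\mathbf e_0+\mathbf e_j+\mathbf e_j')/2$, with mass $q/N$ and label $y^\star$;
- $z_j=\mathbf e_j$, with mass $1/(3N)$;
- $z_0=\theta\mathbf e_0$, with mass $2/3-q$.

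Draw uniform signs $\xi_j$, set $u_j=u_{\xi_j}$ and $s_j=s_{\xi_j}$, and define
$$
h=2u_-\mathbf e_0+\sum_{j=1}^N\Big(a_j\mathbf e_j-\frac{\tau s_j}2\mathbf e_j'\Big),\qquad a_j=2(u_j-u_-)+\frac{\tau s_j}2 .
$$
Then $h(x_j)=u_j$, $|h(z_0)|\le c_0$ and $|h(z_j)|\le(2+U)q$.

We choose the remaining labels so that $h$ is optimal. Use the subgradient $s_j$ at $x_j$, and let $t_j$ be the mean subgradient at $z_j$. The stationarity condition along $\mathbf e_j'$ holds by the choice of $\tau$. Along $\mathbf e_j$ and $\mathbf e_0$, it reads
$$
t_j=-3q\Big(\frac{a_j}\tau+\frac{s_j}2\Big),\qquad
t_0=-\frac{2\lambda u_-+\frac q{2N}\sum_js_j}{(2/3-q)\theta}.
$$
We have $|t_j|\le3q(2+U)$ and $|t_0|\le(4\lambda+q)U/\theta$. For $q$ and $\lambda_0$ small enough, these values and the predictions at $z_0,\dots,z_N$ all lie in $[-c_0,c_0]$. Give these inputs the corresponding mixtures of $y_\pm$. Then $h_0=h$.

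*The error.* Fix $\phi$. The solution of (2) with smallest norm minimizes a quadratic function on a box under linear equality constraints. Hence there is a Lagrange multiplier $b\in\mathbb R^d$ such that $\tilde g(x,y)$ is the projection of $\langle b,\phi(x)\rangle$ on the interval $\partial\ell(\tilde u(x),y)$.

Write $\tilde g_j=\tilde g(x_j,y^\star)$, $S_j=\partial\ell(\tilde u(x_j),y^\star)$ and $\bar s=(s_++s_-)/2$. Then
$$
\{j:\tilde g_j>\bar s\}=\{j:\min S_j>\bar s\}\cup\big(\{j:\max S_j>\bar s\}\cap\{j:\langle b,\phi(x_j)\rangle>\bar s\}\big).
$$
By monotonicity of the subdifferential, the three sets on the right are half-spaces for the points $\phi(x_j)$. By Lemma A.4, the expected number of indices with $|\tilde g_j-s_j|\ge(s_+-s_-)/2$ is at least $N/4$.

Since $\langle h_\phi-h_0,\mathbf e_j'\rangle=-\tau(\tilde g_j-s_j)/2$, inequality (1) gives
$$
\mathbb E\,\mathcal E(h_\phi)\ge\frac\lambda2\cdot\frac{\tau^2}4\cdot\frac N4\cdot\frac{(s_+-s_-)^2}4=\frac{q\tau(s_+-s_-)^2}{128}.
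$$
We conclude with (A.8) and $\tau=q\delta/M_{1/4}$. ∎

### A.5 Proof of Theorem 4.2

We build two labelings whose exact minimizers differ along one direction, while every rank-$d$ map gives them nearly the same coefficient in that direction. Call *mean derivative* a function $u\mapsto\int\ell'(u,y)\,\pi(\mathrm dy)$, where $\pi$ is a finitely supported label law. Such a function is nondecreasing.

**Lemma A.5.** *For each loss of Theorem 4.2, there are $\gamma,\nu\in(0,1]$ and $\Lambda\ge1$ with the following property. For all small enough $\tau>0$, with $b=\tau^{p-1}$, there are functions $f_+,f_-,\chi$ such that $f_\xi$ and $f_\xi+\xi\chi$ are mean derivatives for $\xi=\pm1$, and:*

- *(a) $|f_\xi(-\xi\tau)-\xi\gamma|\le\Lambda b$ and $|\chi(\tau)-\chi(-\tau)|\ge b/\Lambda$;*
- *(b) the supremum norm and the total variation of $\chi$ are at most $\Lambda b$;*
- *(c) each of $f_+,f_-,\chi$ varies by at most $\Lambda b(|u-u'|/\tau)^\nu$ between $u$ and $u'$;*
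- *(d) $|\chi(u)|\le|f_\xi(u+w)-f_\xi(u)|/2$ whenever $|w|\ge2\tau$.*

*Proof.* In all three cases, we take
$$
f_\xi(u)=r_\xi(u)+\kappa\sum_{i=-1}^1\psi(u+i\tau),\qquad
\chi(u)=\frac\kappa2\big(\psi(u+\tau)-2\psi(u)+\psi(u-\tau)\big),
$$
with $r_\xi$ and $\psi$ nondecreasing. Adding $\pm\chi$ changes the weights $\kappa(1,1,1)$ into $\kappa(\frac32,0,\frac32)$ or $\kappa(\frac12,2,\frac12)$, which are nonnegative and have the same sum. By monotonicity, for $|w|\ge2\tau$,
$$
2|\chi(u)|\le\kappa\big(\psi(u+\tau)-\psi(u-\tau)\big)\le|f_\xi(u+w)-f_\xi(u)| ,
$$
which is (d).

For the first two losses, write $\ell'(u,y)=\varphi(u-y)$. Take $\kappa=\gamma=1/8$, $\nu=p-1$ and
$$
r_\xi(u)=q_\xi\varphi(u+1)+(5/8-q_\xi)\varphi(u-1).
$$

- For the $L^p$ loss, take $\psi(u)=\varphi(u-\tau)$ and $(q_+,q_-)=(3/8,1/4)$. Then $\chi(\tau)=0$, and $\chi(-\tau)=b(2^p-1-3^{p-1})/16$ is positive by strict concavity of $t\mapsto t^{p-1}$.
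- For the Huber loss, take $\psi(u)=\varphi(u-\tau+1)$ and $(q_+,q_-)=(3/16,1/16)$. Then $\chi(\tau)=-b/16$ and $\chi(-\tau)=0$.

All labels involved lie in $[-1,1]$. For the third loss, use the labels $(\xi,i,\tau)$, with $\kappa=1/3$, $\gamma=1/2$, $\nu=1$, $r_\xi=\xi/2$ and $\psi(u)=b\tanh(u/\tau)$. Then $\chi(\tau)=-\chi(-\tau)=b(\tanh2-2\tanh1)/6\ne0$.

The first part of (a), and (c), follow from the Hölder continuity of $\varphi$ and $\tanh$. For the Huber loss, $\chi$ consists of two triangular bumps of height $b/16$. For the other two, $\chi(u)=b\chi_1(u/\tau)$, where $\chi_1$ is a fixed absolutely continuous function with an integrable derivative. This gives (b). ∎

*Proof of Theorem 4.2.* Let $\vartheta>0$ be a small constant and $M$ a large integer. Set
$$
N=Md,\qquad\tau=\frac\gamma{4\lambda N}=\frac{\gamma\delta}{4M},\qquad b=\tau^{p-1},\qquad\mu=\min\Big\{\frac12,\frac{\vartheta\lambda\tau}b\Big\}.
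$$
The inputs are $x_j=\sqrt\mu\,\mathbf e_0+\mathbf e_j/\sqrt2$ for $1\le j\le2N$, with equal masses. A bar denotes the average over $j$. Draw uniform signs $\xi_1,\dots,\xi_N$ and let $\xi_{N+j}=-\xi_j$. For $\theta\in\{0,1\}$, labeling $\theta$ gives $x_j$ the mean derivative $F^\theta_{\xi_j}$, where $F^\theta_\xi=f_\xi+\theta\xi\chi$.

*The exact minimizers differ.* Let $(g_+,g_-)$ belong to the box $|g_\xi-\xi\gamma|\le4\Lambda b$, and let $\bar g=(g_++g_-)/2$. The vector $h=-(2\lambda N)^{-1}\sum_jg_{\xi_j}x_j$ predicts $u_{\xi_j}$ at $x_j$, where
$$
u_\xi=-\frac\mu\lambda\bar g-\frac\tau\gamma g_\xi,\qquad |u_\xi+\xi\tau|\le\iota\tau,\qquad\iota=4\Lambda(\vartheta+b/\gamma).
$$
Choose $\vartheta$ small and $M$ large, so that $\iota^\nu\le1/(16\Lambda^2)$. By (c),
$$
|F^\theta_\xi(u_\xi)-F^\theta_\xi(-\xi\tau)|\le2\Lambda b\,\iota^\nu\le\frac b{8\Lambda}. \tag{A.9}
$$
Together with (a) and (b), this shows that the continuous map $(g_\xi)\mapsto(F^\theta_\xi(u_\xi))$ sends the box into itself. By Brouwer's theorem, it has a fixed point $g^\theta$. The associated $h$ is stationary, so it is the exact minimizer for labeling $\theta$. By (A.9) and (a),
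$$
|\bar g^1-\bar g^0|\ge\frac{|\chi(\tau)-\chi(-\tau)|}2-\frac b{4\Lambda}\ge\frac b{4\Lambda}. \tag{A.10}
$$

*The surrogate solutions are close.* Fix $\phi$. Let $\tilde w^\theta$ be the surrogate minimizer for labeling $\theta$, and set
$$
\tilde u_j^\theta=\langle\tilde w^\theta,\phi(x_j)\rangle,\quad G^\theta_j=F^\theta_{\xi_j}(\tilde u^\theta_j),\quad w_j=\tilde u_j^1-\tilde u^0_j,\quad D_j=f_{\xi_j}(\tilde u^1_j)-f_{\xi_j}(\tilde u^0_j).
$$
Then $G^1_j-G^0_j=D_j+\xi_j\chi(\tilde u^1_j)$ and $D_jw_j\ge0$. By (2),
$$
\overline{(G^1-G^0)w}=-\lambda|\tilde w^1-\tilde w^0|^2\le0 .
$$
Let $T$ denote clipping to $[-2\tau,2\tau]$. By (d), $|\chi(\tilde u^1_j)(w_j-T(w_j))|\le D_jw_j/2$. It follows that
$$
\overline{Dw}\le2\,\Big|\overline{\xi\,\chi(\tilde u^1)\,T(w)}\Big|. \tag{A.11}
$$

Now write
$$
\chi(u)=\chi(-\infty)+\int\mathbf 1_{\{u>t\}}\,\mathrm d\chi(t),\qquad T(w)=-2\tau+\int_{-2\tau}^{2\tau}\mathbf 1_{\{w>t\}}\,\mathrm dt .
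$$
Both $\tilde u^1_j$ and $w_j$ are linear in $\phi(x_j)$. Apply Lemma A.4 separately to $j\le N$ and to $j>N$, and use (b). For any $\eta\in(0,1)$ and $M\ge M_\eta$, this gives
$$
\mathbb E\Big|\overline{\xi\,\chi(\tilde u^1)}\Big|\le C\eta b,\qquad
\mathbb E\Big|\overline{\xi\,\chi(\tilde u^1)\,T(w)}\Big|\le C\eta b\tau .
$$
By (c), $D_jw_j\ge\Lambda b\tau\,(|D_j|/(\Lambda b))^{1+1/\nu}$. Hence (A.11) and Jensen's inequality give $\mathbb E\,\overline{|D|}\le Cb\,\eta^{\nu/(1+\nu)}$. For a small enough constant $\eta$, we obtain
$$
\mathbb E|\bar G^1-\bar G^0|\le\frac b{8\Lambda}. \tag{A.12}
$$

*Conclusion.* By (A.10) and (A.12), $\mathbb E|\bar G^\theta-\bar g^\theta|\ge b/(16\Lambda)$ for at least one $\theta$. Under labeling $\theta$, $\langle h_\phi-h_0,\mathbf e_0\rangle=-\sqrt\mu\,(\bar G^\theta-\bar g^\theta)/\lambda$. Drawing $\theta$ uniformly and using (1), we get for every $\phi$
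$$
\mathbb E\,\mathcal E(h_\phi)\ge c\,\frac{\mu b^2}\lambda\ge c\min\Big\{\frac{\tau^{2p-2}}\lambda,\ \tau^p\Big\}.
$$
Since $\tau$ is a constant multiple of $\delta$, the theorem follows. ∎

### A.6 Proof of Theorem 5.1

Let $\sigma(u)=1/(1+e^{-u})$. If the label at $x$ equals $1$ with probability $\pi(x)$, the mean loss at $x$ is $\log(1+e^u)-\pi(x)u$, and its derivative is $\sigma(u)-\pi(x)$.

*The inputs.* Fix an integer $\kappa>a$, so that $\kappa\ge2$. Let $r=\lfloor1/(2\kappa\lambda)\rfloor$ and $N=Md$, where $M\ge M_{1/4}$ is a constant chosen below. For $\lambda_0$ small enough, $N\le r^\kappa$, and we fix a set $\mathcal I\subset\{1,\dots,r\}^\kappa$ of size $N$.

For $\omega\in\{\pm1\}^{\kappa\times r}$ and $J\in\mathcal I$, let $\omega_J=\prod_{l=1}^\kappa\omega_{l,J_l}$. The inputs are
$$
x_\omega=\sqrt\lambda\Big(\mathbf e_0+\sum_{l,i}\omega_{l,i}\mathbf e_{l,i}\Big)+\frac1{2\sqrt N}\sum_{J\in\mathcal I}\omega_J\mathbf e'_J,
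\qquad
z_\xi=\frac1{\sqrt N}\sum_{J\in\mathcal I}\xi_J\mathbf e'_J ,
$$
where $\xi\in\{\pm1\}^{\mathcal I}$. Their norms are at most $1$ when $\lambda\le1/4$. Each of the two families has total mass $1/2$, spread uniformly. We write $\mathbb E_\omega$ and $\mathbb E_\xi$ for the uniform averages.

*A change of labels that the map does not see.* Fix $\phi$. For each $J$, let $w_J\in\mathbb R^d$ minimize $\mathbb E_\xi|\xi_J-\langle w,\phi(z_\xi)\rangle|$. For each $\xi$, the set $\{J:\langle w_J,\phi(z_\xi)\rangle>0\}$ is a half-space for the points $w_J$. Wherever it disagrees with $\{J:\xi_J=1\}$, we have $|\xi_J-\langle w_J,\phi(z_\xi)\rangle|\ge1$. By Lemma A.4, the minimum is therefore at least $1/4$ for some $I\in\mathcal I$.

By duality between $L^1$ and $L^\infty$, there is a function $v$ of $\xi$ such that, with $\hat v_J=\mathbb E_\xi[v\,\xi_J]$,
$$
|v|\le1,\qquad\mathbb E_\xi[v\,\phi(z_\xi)]=0,\qquad\hat v_I\ge1/4 . \tag{A.13}
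$$

*The two labelings.* Let
$$
u(\omega)=c_0+c_1\sum_{l<\kappa}\omega_{l,I_l},\qquad D=\mathbb E_\omega\Big[\sigma'(u(\omega))\prod_{l<\kappa}\omega_{l,I_l}\Big].
$$
As $c_1\to0$, $D=c_1^{\kappa-1}(\sigma^{(\kappa)}(c_0)+o(1))$. Since $\sigma$ is analytic and is not a polynomial, we can fix $c_0,c_1$, depending only on $\kappa$, such that $|u|\le1/5$ and $D\ne0$.

Both labelings use $\pi(x_\omega)=\sigma(u(\omega))+2u(\omega)$, which lies in $[0,1]$. The first has $\pi(z_\xi)=1/2$ and the second $\pi(z_\xi)=(1+v(\xi))/2$. Denote their objectives by $R$ and $R'$. The minimizer of $R$ is
$$
h_0=\lambda^{-1/2}\Big(c_0\mathbf e_0+c_1\sum_{l<\kappa}\mathbf e_{l,I_l}\Big).
$$
Indeed, $h_0(x_\omega)=u(\omega)$ and $h_0(z_\xi)=0$, so $\nabla R(h_0)=\lambda h_0-\mathbb E_\omega[u(\omega)x_\omega]=0$.

Let $t=\mathbb E_\xi[v\,z_\xi]/(4\lambda)$, so that $R'(f)=R(f)-\lambda\langle t,f\rangle$. By (A.13), the two labelings have the same surrogate objective. Hence, if $h$ is the output for the first, the output for the second is $h+t$. With $\tau=1/(8\lambda N)=\delta/(8M)$, Bessel's inequality gives
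$$
t(x_\omega)=\tau\sum_J\hat v_J\omega_J,\qquad\mathbb E_\omega\, t(x_\omega)^2\le\tau^2 .
$$

*One of the two outputs is inaccurate.* Let $\epsilon$ be the larger of the two optimization errors, and let $\mathbf e=\mathbf e_{\kappa,I_\kappa}$. The second derivatives of $R$ and $R'$ along $\mathbf e$ are at most $2\lambda$. Therefore $|\langle\nabla R(h),\mathbf e\rangle|$ and $|\langle\nabla R'(h+t),\mathbf e\rangle|$ are both at most $2\sqrt{\lambda\epsilon}$. Moreover,
$$
\nabla R'(h+t)-\nabla R(h)=P\big[\big(\sigma(h(X)+t(X))-\sigma(h(X))\big)K_X\big].
$$
Taking the inner product with $\mathbf e$ yields
$$
\Big|\mathbb E_\omega\big[\big(\sigma(h(x_\omega)+t(x_\omega))-\sigma(h(x_\omega))\big)\,\omega_{\kappa,I_\kappa}\big]\Big|\le8\sqrt\epsilon. \tag{A.14}
$$

We now linearize the left-hand side. Since $|\sigma''|\le1$, we have $|\sigma(h+t)-\sigma(h)-\sigma'(u)t|\le t^2+|t|\,|h-u|$ at each $x_\omega$. The coordinates of $x_\omega$ are orthogonal under $\mathbb E_\omega$ and have second moments at most $\lambda$. With (1), this gives
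$$
\mathbb E_\omega\big(h(x_\omega)-u(\omega)\big)^2\le\lambda\|h-h_0\|^2\le2\epsilon .
$$
Finally,
$$
\mathbb E_\omega\big[\sigma'(u(\omega))\,t(x_\omega)\,\omega_{\kappa,I_\kappa}\big]=\tau\hat v_ID,
$$
because for $J\ne I$ the monomial $\omega_J$ contains a sign that appears in no other factor.

Inserting these facts in (A.14), we obtain
$$
\tau|D|/4\le8\sqrt\epsilon+\tau^2+\tau\sqrt{2\epsilon}.
$$
Choose $M$ so that $1/(8M)\le|D|/8$. Then $\tau\le|D|/8$ and $\sqrt\epsilon\ge\tau|D|/80$, that is, $\epsilon\ge c\delta^2$. ∎
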